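\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mA}{\mathsf A}
\newcommand{\mB}{\mathsf B}
\newcommand{\mU}{\mathsf U}
\newcommand{\mV}{\mathsf V}
\newcommand{\mS}{\mathsf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Fix}{Fix}

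\begin{document}

\title[Order barrier for Haugazeau dynamics]{Order barrier for explicit discretizations of Haugazeau dynamics with firmly quasinonexpansive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{47J25, 37N40, 65L06, 65L20}
\keywords{best approximation, Haugazeau algorithm, general linear methods, order barrier, periodic orbits, lower bounds}

\begin{abstract}
Bednarczuk, Dhara and Rutkowski introduced a dynamical system whose Euler discretization is Haugazeau's best approximation algorithm. We determine how accurate a discretization of this system can be if it is to converge, like that algorithm, for every firmly quasinonexpansive operator $\T$ with $Id-\T$ demiclosed at $0$. Among explicit, consistent, strictly stable general linear methods with constant step size, the highest possible order is two. We construct one operator in the plane for which the trajectories converge, whereas every such method of order at least three has, at every step size, attracting periodic orbits arbitrarily near the solution. The same holds for $s$-stage methods of order two with error constant below $1/(6s^2)$, and this constant is sharp. Heun's method with step size at most one converges strongly, with best-iterate residual $O(n^{-1/4})$, and no second-order method in the class has a better worst-case rate. The convergence results apply to the primal-dual splitting operator. The lower bounds concern the general class of operators.
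\end{abstract}
\maketitle

\section{Introduction}

Given maximally monotone operators $A$ and $B$ on real Hilbert spaces $\mathcal H$ and $\mathcal G$, and a bounded linear operator $L:\mathcal H\to\mathcal G$, the inclusion
\begin{equation}\tag{P}\label{P}
0\in Ap+L^*BLp
\end{equation}
and its dual are solved together by any point of the Kuhn--Tucker set
\begin{equation}\tag{Z}\label{KT}
Z=\{(p,v^*)\in\mathcal H\times\mathcal G\mid -L^*v^*\in Ap,\ Lp\in B^{-1}v^*\}.
\end{equation}
When nonempty, $Z$ is the fixed point set of a firmly quasinonexpansive operator $\T$ built from the resolvents of $A$ and $B$. To approach the projection $\bar z=P_Z(\bar w)$ of a given point $\bar w$, Bednarczuk, Dhara and Rutkowski \cite{BDR} proposed the system
\begin{equation}\tag{S}\label{S}
\dot x(t)=F(x(t)),\qquad F(x):=Q(\bar w,x,\T x)-x,
\end{equation}
where
\[
Q(\bar w,x,y):=P_{H(\bar w,x)\cap H(x,y)}(\bar w),\qquad
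H(x,y):=\{u\mid \ip{u-y}{x-y}\le0\}.
\]
Their framework allows a general firmly quasinonexpansive operator $\T$ \cite[Section 7]{BDR}, and we work in the same generality.

The motivation for \eqref{S} is that an Euler step of size one gives
\begin{equation}\label{haug}
x_{n+1}=Q(\bar w,x_n,\T x_n).
\end{equation}
This is the algorithm of Haugazeau \cite{Hau} in the form due to Bauschke and Combettes \cite{BC01}, which was applied to \eqref{P} in \cite{ACS}. Started at $\bar w$, it converges strongly to $\bar z$ whenever $Id-\T$ is demiclosed at $0$. One may hope to obtain further algorithms by integrating \eqref{S} more accurately, as has been done for other optimization flows \cite{ZMSJ}.

For comparison, consider the system
\begin{equation}\label{KM}
\dot x(t)=\T x(t)-x(t),
\end{equation}
studied for nonexpansive $\T$ by Bo\c t and Csetnek \cite{BoCs}. Its Euler steps of size at most one do not increase the distance to any fixed point. This property passes to convex combinations of Euler steps \cite{Shu,SO}, and explicit multistep schemes of that form exist in every order (see \cite{NK}). The convergence of \eqref{haug} rests instead on the \emph{increase} of the distance to $\bar w$, which convex combinations can destroy. We show that this leads to an order barrier. Within a standard class of explicit methods with constant step size, containing the explicit Runge--Kutta and Adams--Bashforth methods, convergence for all operators covered by \eqref{haug} is possible in order two and impossible in order three.

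Section \ref{sec:form} states the question and relates it to earlier work. Section \ref{sec:prel} defines the methods and states the three main theorems. In Section \ref{sec:cycles} we show that the coefficients of a method that is too accurate admit a periodic configuration. In Section \ref{sec:operator} we realize such configurations, for all methods and step sizes at once, by a single operator. Section \ref{sec:infty} treats the convergence of second-order schemes and their worst-case rate. Section \ref{sec:PD} returns to problem \eqref{P}.

\section{Formulation of the problem}\label{sec:form}

Let $\X$ be a real Hilbert space. We call $\T:\X\to\X$ \emph{admissible} if
\begin{itemize}
\item $Z:=\Fix\T$ is nonempty and $\T$ is firmly quasinonexpansive, that is, $Z\subset H(x,\T x)$ for all $x\in\X$;
\item $Id-\T$ is demiclosed at $0$, that is, $x_n\rightharpoonup x$ and $x_n-\T x_n\to0$ imply $x\in Z$.
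\end{itemize}
Then $Z=\bigcap_xH(x,\T x)$ is closed and convex. After a translation we assume that $\bar w=0$. Put $\bar z=P_Z(0)$, $R=\|\bar z\|$ and
\begin{equation}\label{D}
\D:=\{x\mid\ip{\bar z-x}{x}\ge0\}=\{x\mid \|x\|^2+\|x-\bar z\|^2\le R^2\}.
\end{equation}
This is the closed ball with diameter $[0,\bar z]$, and $\D\cap Z=\{\bar z\}$.

For $x\in\D$ the set $H(0,x)\cap H(x,\T x)$ contains $\bar z$. Hence $F(x)$ is defined, and
\begin{equation}\label{basic}
x+F(x)\in\D,\qquad \ip{F(x)}{x}\ge0,\qquad \|x-\T x\|\le\|F(x)\|.
\end{equation}
The first relation is the projection inequality tested at $\bar z$. The other two follow from $x+F(x)\in H(0,x)$ and $x+F(x)\in H(x,\T x)$, respectively.

Let $\hat\D=\{x\in\D\mid\|x\|\ge r_0\}$ with $0<r_0<R$. By \cite[Theorem 3.5]{BDR}, if $F$ is continuous on $\hat\D$ and locally Lipschitz on $\hat\D\setminus\{\bar z\}$, then each $x(0)\in\hat\D\setminus\{\bar z\}$ gives a unique solution of \eqref{S} in $\hat\D$ on $[0,+\infty)$. We use this only in finite dimensions. By \cite[Theorem 3.6]{BDR}, the solution converges strongly provided that $\bar z$ is its only weak cluster point.

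The Euler scheme $x_{n+1}=x_n+hF(x_n)$, with $x_0\in\D$ and $0<h\le1$, needs no such proviso. Indeed, \eqref{basic} gives $x_n\in\D$ and $\|x_{n+1}\|^2\ge\|x_n\|^2+h^2\|F(x_n)\|^2$, so
\begin{equation}\label{euler}
\sum_{n\ge0}\|x_n-\T x_n\|^2\le R^2/h^2 .
\end{equation}
This is the classical argument for \eqref{haug}. The term $h^2\|F(x_n)\|^2$ that drives it is a discretization error. Our question is how small the discretization error can be made without losing convergence for some admissible operator.

Several results in numerical analysis are related to this question. Our barrier has the same shape as that of Dahlquist \cite{Da}, who bounded the order and the error constant of A-stable multistep methods. The leapfrog scheme is extremal for our problem, as it is for the stability of explicit methods on the imaginary axis, by a theorem of Jeltsch and Nevanlinna \cite{JN}.

For Runge--Kutta methods, our condition \eqref{N} below is algebraic stability \cite{BB79} with the matrix inequality reversed. The closest results known to us concern the usual sign. Ranocha \cite{Ra} and Ranocha and Ketcheson \cite{RK} study when explicit methods keep the norm from increasing. Gottlieb et al.\ \cite{GGH} show that algebraically stable Runge--Kutta methods with nonnegative coefficients have order at most two.

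Spurious equilibria of Runge--Kutta methods for unrestricted vector fields are classical \cite{HIS}, and cycles are used to disprove convergence of optimization methods in \cite{GDT}. Here the field must satisfy \eqref{basic}, which excludes cycles for some methods and not for others. The device of making the stages distinct and then prescribing the field at them comes from the theory of B-stability \cite{HS}.

\section{Preliminaries}\label{sec:prel}

We write discretizations of \eqref{S} as general linear methods \cite{BB80,HW}:
\begin{equation}\tag{GL}\label{GL}
Y^{[n]}=h\mA F(Y^{[n]})+\mU y^{[n]},\qquad
y^{[n+1]}=h\mB F(Y^{[n]})+\mV y^{[n]}.
\end{equation}
Here $h>0$ is a constant step size, $y^{[n]}\in\X^r$ is the stored vector, and $Y^{[n]}\in\X^s$ is the vector of \emph{stages}, on which $F$ acts componentwise. Thus one step costs $s$ evaluations of $F$. By a \emph{method} we mean real matrices $\mA,\mU,\mB,\mV$ with the following properties.
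\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} (Explicitness.) $\mA$ is strictly lower triangular.
\item\label{M2} (Strict stability.) The number $1$ is an algebraically simple eigenvalue of $\mV$, and all other eigenvalues have modulus less than $1$.
\item\label{M3} (Consistency.) There are $q,\pi\in\R^r$ with $\mV q=q$, $\pi^\top\mV=\pi^\top$, $\pi^\top q=1$, $\mU q=\one$ and $\pi^\top\mB\one=1$, where $\one=(1,\dots,1)^\top$.
\end{enumerate}
Consistent explicit Runge--Kutta methods are the case $r=1$. Consistent, strictly stable explicit linear multistep methods are also included. By \ref{M3}, the iteration commutes with every affine change of variables $x\mapsto c+\Lambda x$, acting on the stored vector by $y_i\mapsto q_ic+\Lambda y_i$.

For the linear field $x\mapsto\lambda x$, one step multiplies $y^{[n]}$ by
\[
\mS(\xi)=\mV+\xi\mB(I-\xi\mA)^{-1}\mU,\qquad \xi=h\lambda .
\]
For small $\xi\in\mathbb C$, this matrix has a simple eigenvalue $\zeta(\xi)=1+\xi+O(\xi^2)$ with an eigenvector $q(\xi)=q+O(\xi)$. Both are analytic in $\xi$ and real for real $\xi$. The rest of the spectrum stays in a fixed disc about $0$ of radius less than $1$.

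\begin{definition}
A method has \emph{order at least $\nu$} if $\zeta(\xi)=e^\xi+O(\xi^{\nu+1})$. If the order is at least two, the \emph{error constant} $E$ is defined by $\log\zeta(\xi)=\xi-E\xi^3+O(\xi^4)$.
\end{definition}

This is the order on linear equations, which is at least the classical order. The barrier applies to methods satisfying
\begin{equation}\tag{O}\label{O}
\text{the order is at least two and }E<\frac1{6s^2}.
\end{equation}
Every method of order at least three satisfies \eqref{O}, since then $E=0$.

\begin{definition}
An \emph{orbit} is a sequence $(y^{[n]})_{n\ge0}$ satisfying \eqref{GL} with all stages in the domain of the field, which for $F$ is $\D$. A periodic orbit is \emph{attracting} if every starting vector close enough to $y^{[0]}$ generates an orbit $(\tilde y^{[n]})$ with $\tilde y^{[n]}-y^{[n]}\to0$.
\end{definition}

We can now state the main results.

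\begin{theorem}[Order barrier]\label{thm:barrier}
For every $\delta\in(0,1]$ there is an admissible operator $\T:\R^2\to\R^2$ with the single fixed point $\bar z=(0,1)$, of class $C^\infty$ off $\bar z$, such that $Id-\T$ is $\delta$-Lipschitz and the following hold.
\begin{enumerate}
\item For every $x(0)\in\D\setminus\{0,\bar z\}$, system \eqref{S} has a unique solution in $\D$ on $[0,+\infty)$, and it converges to $\bar z$.
\item For every method satisfying \eqref{O}, every $h>0$ and every neighbourhood $W$ of $\bar z$, the iteration \eqref{GL} has an attracting periodic orbit with all stages in $W\cap\operatorname{int}\D$.
\end{enumerate}
\end{theorem}

Since $\bar z\notin\operatorname{int}\D$, there is in each case a nonempty open set of starting vectors for which $\bar z$ is not even a cluster point of the stages. When $r>1$, we make no claim that a particular starting procedure produces these vectors.

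\begin{theorem}[Convergence in order two]\label{thm:conv}
Let $\T$ be an admissible operator on a real Hilbert space.
\begin{enumerate}
\item For $0<h\le1$ and $x_0\in\D$, Heun's method
\begin{equation}\label{heun}
Y_n=x_n+hF(x_n),\qquad x_{n+1}=x_n+\tfrac h2\bigl(F(x_n)+F(Y_n)\bigr)
\end{equation}
stays in $\D$ and converges strongly to $\bar z$. Moreover,
\[
\sum_{n\ge0}\|x_n-\T x_n\|^4\le 9R^4/h^4 .
\]
\item For $0<\theta\le\frac14$, $0<h\le\frac{3\theta}{2(1-\theta)}$ and $x_0,x_1,x_2\in\D$, the scheme
\begin{equation}\label{three}
x_{n+1}=3\theta x_n+(1-4\theta)x_{n-1}+\theta x_{n-2}+2(1-\theta)hF(x_n)
\end{equation}
stays in $\D$ and converges strongly to $\bar z$. It is a method of order two with $s=1$ and $E=\frac{1+2\theta}{6(1-\theta)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Performing $s$ steps of \eqref{three} with step size $h/s$ gives an $s$-stage method with error constant $\frac{1+2\theta}{6(1-\theta)s^2}$. Letting $\theta\to0$ shows that the constant in \eqref{O} cannot be increased for any $s$. The scheme \eqref{three} interpolates between the leapfrog scheme ($\theta=0$) and a scheme of Shu \cite{Shu} ($\theta=\frac14$).
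\end{remark}

\begin{theorem}[Worst-case rate]\label{thm:rate}
Let $\bar z=(0,0,1)$ and $x_*=(\frac14,0,\frac12)$. There are admissible $C^\infty$ operators $\T_\varepsilon$ on $\R^3$, $0<\varepsilon\le\frac1{32}$, with $\Fix\T_\varepsilon=\{\bar z\}$ and the following property. For $\nu\in\{1,2\}$ and every method of order at least $\nu$ there is $c>0$ such that, if $h\varepsilon\le c$ and $\max_i\|y_i^{[0]}-q_ix_*\|\le c$, then
\[
Y_i^{[n]}\in\D\quad\text{and}\quad\|Y_i^{[n]}-\T_\varepsilon Y_i^{[n]}\|>\varepsilon
\qquad\text{for all $i$ and all }n\le c\,(h\varepsilon)^{-2\nu}.
\]
\end{theorem}

Thus, for $R=1$ and $h\le1$, the number of steps needed to reach a small residual $\varepsilon$, in the worst case over admissible operators and starting points in $\D$, has exact order $(h\varepsilon)^{-2}$ for Euler's method and $(h\varepsilon)^{-4}$ for Heun's. No method improves the first exponent, and no method of order at least two improves the second.

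\section{Cycles of explicit methods}\label{sec:cycles}

This section concerns only the coefficients of a method. We show that \eqref{O} yields a periodic configuration of stages compatible with a rescaled form of the inequality $\ip{F(x)}{x}>0$.

\subsection{Kernels}

\begin{definition}
A \emph{kernel of period $s$} is a real array $(a_{kl})_{k,l\in\Z}$ such that
\[
a_{k+s,l+s}=a_{kl},\qquad a_{kl}=0\ \ (l\ge k),\qquad |a_{kl}-b_l|\le C\varrho^{k-l}\ \ (l<k),
\]
for some $C>0$, some $\varrho\in(0,1)$ and $s$-periodic \emph{weights} $b_l$ with $b_1+\dots+b_s=1$. It is \emph{irreducible} if its rows are pairwise different.
\end{definition}

Every method has a kernel. For $k=ns+i$ and $l=ms+j$, with $1\le i,j\le s$, put
\[
a_{kl}=0\ \ (n<m),\qquad a_{kl}=\mA_{ij}\ \ (n=m),\qquad a_{kl}=(\mU\mV^{n-m-1}\mB)_{ij}\ \ (n>m).
\]
Since $\mU\mV^n\to\one\pi^\top$ geometrically, the weights are $b_l=(\pi^\top\mB)_j$. Write $Y_k=Y_i^{[n]}$, and likewise for other sequences. The recursion
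\begin{equation}\label{lin}
Y^{[n]}=\mA f^{[n]}+\mU y^{[n]},\qquad y^{[n+1]}=\mB f^{[n]}+\mV y^{[n]}
\end{equation}
implies
\begin{equation}\label{volterra}
Y_k=(\mU\mV^{n-n_0}y^{[n_0]})_i+\sum_{l>n_0s}a_{kl}f_l\qquad(n\ge n_0).
\end{equation}

Let $M$ be a positive multiple of $s$. An $M$-periodic sequence $f$, with values in $\R$ or $\R^2$, is \emph{balanced} if $\sum_{k=1}^Mb_kf_k=0$. A \emph{response} to $f$ is a sequence $u$ with
\[
u_k-u_{k'}=\sum_{l\in\Z}(a_{kl}-a_{k'l})f_l\qquad(k,k'\in\Z).
\]
The series converges absolutely. Responses are unique up to an additive constant and are given by
\begin{equation}\label{response}
u_k=X_k-\sum_{l<k}(b_l-a_{kl})f_l,\qquad\text{where } X_{k+1}-X_k=b_kf_k .
\end{equation}
If $f$ is balanced, then $X$ and $u$ are $M$-periodic.

\begin{definition}\label{def:cycle}
A \emph{cycle} of a kernel is a balanced periodic sequence $f_k=(\varphi_k,\psi_k)\in\R^2$, together with a response $u_k=(\alpha_k,\beta_k)$, such that
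\begin{enumerate}[label=(\roman*)]
\item $\psi_k+\alpha_k\varphi_k>0$ for all $k$;
\item $\alpha_k=\alpha_{k'}$ implies $u_k=u_{k'}$ and $f_k=f_{k'}$.
\end{enumerate}
\end{definition}

\begin{example}
The third-order method of Shu and Osher \cite{SO} has
\[
u_2=u_1+f_1,\qquad u_3=u_1+\tfrac14(f_1+f_2),\qquad u_4=u_1+\tfrac16(f_1+f_2+4f_3).
\]
It is built from convex combinations of Euler steps, so it never leaves $\D$ when $h\le1$. Nevertheless it has a cycle with $M=6$. Take
\[
u_1,u_2,u_3=(-1,0),\,(5,10),\,(2,-4),\qquad f_1,f_2,f_3=(6,10),\,(6,-26),\,(0,4),
\]
and obtain the next three terms by changing the signs of the first coordinates. Then $\psi_k+\alpha_k\varphi_k=4$ for all $k$.
\end{example}

\subsection{Comparison with the leapfrog scheme}

Given a kernel, define the symmetric array
\[
N_{kl}:=b_kb_l-b_ka_{kl}-b_la_{lk}.
\]
Thus $N_{kk}=b_k^2$ and $N_{kl}=b_k(b_l-a_{kl})$ for $l<k$. In particular, $N_{kl}$ decays geometrically in $|k-l|$. Consider the condition
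\begin{equation}\tag{N}\label{N}
b_k\ge0\ \text{ for all }k,\qquad \sum_{k,l}N_{kl}\sigma_k\sigma_l\ge0\ \text{ for all finitely supported real }\sigma .
\end{equation}

A \emph{mode} of a kernel consists of numbers $\xi>0$, $\zeta>1$ and a positive sequence $(v_k)_{k\in\Z}$ such that
\[
v_{k+s}=\zeta v_k,\qquad v_k=\xi\sum_{l<k}a_{kl}v_l .
\]
We call it \emph{fast} if $\log\zeta>s\arsinh(\xi/s)$. The right-hand side is the logarithm of the growth factor of $s$ leapfrog steps $x_{n+1}=x_{n-1}+2(\xi/s)x_n$.

\begin{proposition}\label{prop:leap}
A kernel satisfying \eqref{N} has no fast mode.
\end{proposition}

\begin{proof}
Since $N$ is positive semidefinite, there are vectors $e_k$ in a real Hilbert space $\mathcal K$ with $\ip{e_k}{e_l}=N_{kl}$. In particular $\|e_k\|=b_k$. Given a mode, put
\[
w_k=\xi\sum_{l<k}v_l\,(b_l,e_l)\in\R\times\mathcal K .
\]
The series converges absolutely and its first component is positive. We have
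\[
\|w_k\|^2=\xi^2\sum_{l,l'<k}(b_lb_{l'}+N_{ll'})v_lv_{l'},
\]
so periodicity gives $\|w_{k+s}\|=\zeta\|w_k\|>0$.

If $b_k=0$, then $w_{k+1}=w_k$. If $b_k>0$, the two vectors $n_\pm=(b_k,\pm e_k)/(\sqrt2\,b_k)$ are orthonormal, and
\[
\ip{w_k}{n_-}=\frac{\xi}{\sqrt2\,b_k}\sum_{l<k}(b_kb_l-N_{kl})v_l=\frac{\xi}{\sqrt2}\sum_{l<k}a_{kl}v_l=\frac{v_k}{\sqrt2}.
\]
Therefore
\[
w_{k+1}=w_k+2\xi b_k\ip{w_k}{n_-}\,n_+ .
\]
This map is a shear. The matrix $\left(\begin{smallmatrix}1&2t\\0&1\end{smallmatrix}\right)$, $t\ge0$, has norm $t+\sqrt{1+t^2}=e^{\arsinh t}$. Hence $\|w_{k+1}\|\le e^{\arsinh(\xi b_k)}\|w_k\|$ in both cases. Multiplying over a period and using the concavity of $\arsinh$ on $[0,+\infty)$, we obtain
\[
\log\zeta\le\sum_{k=1}^s\arsinh(\xi b_k)\le s\arsinh(\xi/s).\qedhere
\]
\end{proof}

\subsection{Existence of cycles}

\begin{proposition}\label{prop:cycle}
An irreducible kernel that violates \eqref{N} has a cycle.
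\end{proposition}

\begin{proof}
It suffices to find a balanced $M$-periodic real sequence $\varphi$, a response $\alpha$ with $\alpha_1,\dots,\alpha_M$ pairwise different, and a positive $M$-periodic sequence $g$ such that
\begin{equation}\label{match}
\sum_{k=1}^Mb_kg_k=\sum_{k=1}^Mb_k\alpha_k\varphi_k .
\end{equation}
Indeed, $\psi_k:=g_k-\alpha_k\varphi_k$ is then balanced, and any response $\beta$ to $\psi$ completes a cycle. By Lemma \ref{lem:sep} (see the Appendix), for large $M$ the distinctness requirement holds on a dense set of balanced sequences $\varphi$.

\emph{Case 1: some weight is negative.} Another weight is positive, so the left-hand side of \eqref{match} takes every real value as $g$ ranges over positive sequences. Any $\varphi$ from the dense set will do.

\emph{Case 2: $\sum N_{kl}\sigma_k\sigma_l<0$ for some finitely supported $\sigma$.} Let $\varphi$ be balanced, and write its response as in \eqref{response}. Summing the identity $2b_k\varphi_kX_k=X_{k+1}^2-X_k^2-b_k^2\varphi_k^2$ over a period gives
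\begin{equation}\label{energy}
2\sum_{k=1}^Mb_k\alpha_k\varphi_k
=-\sum_{k=1}^M\Bigl(N_{kk}\varphi_k^2+2\sum_{l<k}N_{kl}\varphi_k\varphi_l\Bigr)
=-\sum_{k=1}^M\sum_{l\in\Z}N_{kl}\varphi_k\varphi_l .
\end{equation}
The last step uses symmetry and periodicity.

After a shift by a multiple of $s$, the support of $\sigma$ consists of positive integers. For a multiple $M$ of $2s$ put
\[
\varphi_k=\sum_{j\in\Z}(-1)^j\sigma_{k-jM/2}.
\]
Then $\varphi_{k+M/2}=-\varphi_k$, so $\varphi$ is $M$-periodic and balanced. By the decay of $N$, the right-hand side of \eqref{energy} tends to $-2\sum N_{kl}\sigma_k\sigma_l>0$ as $M\to\infty$. Fix a large $M$ and perturb $\varphi$ into the dense set, keeping \eqref{energy} positive. A positive constant sequence $g$ now solves \eqref{match}.
\end{proof}

\begin{proposition}\label{prop:fast}
Every kernel with a fast mode has a cycle.
\end{proposition}

\begin{proof}
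For irreducible kernels this follows from Propositions \ref{prop:leap} and \ref{prop:cycle}. For the others we use induction on $s$.

Suppose that rows $k_0-m$ and $k_0$ coincide, where $m>0$. If $s$ divided $m$, all rows $k_0+jm$ with $j\in\Z$ would coincide. Letting $j\to-\infty$ and $j\to+\infty$ would then give $b=0$, which is impossible. So $s$ does not divide $m$, and in particular $s\ge2$.

Let $\mathcal I=\Z\setminus(k_0+s\Z)$. For $k,l\in\mathcal I$ put
\[
\tilde a_{kl}=a_{kl}+a_{k,l+m}\ \text{ if }l+m\notin\mathcal I,\qquad \tilde a_{kl}=a_{kl}\ \text{ otherwise},
\]
and merge the weights in the same way. After an increasing renumbering of $\mathcal I$, this is a kernel of period $s-1$.

Identify a sequence $f$ on $\mathcal I$ with its extension to $\Z$ defined by $f_k=f_{k-m}$ for $k\notin\mathcal I$. This preserves the sums against the rows indexed by $\mathcal I$ and against their differences, whenever these sums converge absolutely. It also preserves weighted sums over a period. For $k\notin\mathcal I$, rows $k$ and $k-m$ of $a$ are equal, so the given mode satisfies $v_k=v_{k-m}$. It therefore restricts to a mode of $\tilde a$ with the same $\xi$ and $\zeta$. This mode is fast, because $s\arsinh(\xi/s)$ increases with $s$. By induction $\tilde a$ has a cycle, and its extension is a cycle of $a$.
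\end{proof}

\begin{corollary}\label{cor:cycle}
The kernel of a method satisfying \eqref{O} has a cycle.
\end{corollary}

\begin{proof}
Take a small $\xi>0$ and let $\zeta=\zeta(\xi)>1$. For $n\in\Z$ put
\[
y^{[n]}=\zeta^nq(\xi),\qquad v^{[n]}=(I-\xi\mA)^{-1}\mU y^{[n]}=\zeta^n(\one+O(\xi)).
\]
Then $v$ is positive, and \eqref{lin} holds with $Y=v$ and $f=\xi v$. Letting $n_0\to-\infty$ in \eqref{volterra} shows that $v$ is a mode. It is fast, because
\[
\log\zeta(\xi)-s\arsinh(\xi/s)=\Bigl(\frac1{6s^2}-E\Bigr)\xi^3+O(\xi^4)>0 .
\]
Now apply Proposition \ref{prop:fast}.
\end{proof}

\section{Construction of the operator}\label{sec:operator}

Here we prove Theorem \ref{thm:barrier}. We establish part (2) for all methods whose kernel has a cycle, which suffices by Corollary \ref{cor:cycle}. Throughout the section $\bar z=(0,1)$ and $\delta'=\delta/21$.

\subsection{Model fields}

A \emph{model field} is a $C^\infty$ map $G=(G_1,G_2)$ of the $(\alpha,\beta)$-plane into itself such that $G$ and $DG$ are bounded, $G_1$ vanishes for large $|\alpha|$, and
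\begin{equation}\label{model}
\inf\,(G_2+\alpha G_1)>0,\qquad |\partial_\beta G_2|+|\partial_\beta(\alpha G_1+G_1^2)|\le\delta' .
\end{equation}

\begin{lemma}\label{lem:model}
There are model fields $G^{(j)}$ and bounded sets $\Omega_j\subset\R^2$, $j\ge1$, with the following property. If the kernel of a method has a cycle and $h>0$, then for infinitely many $j$ the iteration \eqref{GL} with the field $G^{(j)}$ has an attracting periodic orbit with stages in $\Omega_j$.
\end{lemma}

\begin{proof}
Fix a method, a step size $h$ and an $M$-periodic cycle. In the sums below, take one index $k$ for each distinct value of $\alpha_k$. By Definition \ref{def:cycle}(ii), the choice of this index does not matter.

Choose smooth functions $\chi_k:\R\to[0,1]$, equal to $1$ near $\alpha_k$, with disjoint compact supports on which $\psi_k+\alpha\varphi_k>0$. Choose a smooth compactly supported field $\Xi$ with $\Xi(u)=u-u_k$ near each $u_k$. For $u=(\alpha,\beta)$ put
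\[
G(u)=\sum_k\chi_k(\alpha)\frac{f_k}h+\Bigl(1-\sum_k\chi_k(\alpha)\Bigr)(0,1)-\lambda\,\Xi(u).
\]
For $\lambda=0$ this field is independent of $\beta$ and satisfies the first condition in \eqref{model}. We may therefore fix $\lambda>0$ so small that $G$ is a model field and $\mS(-h\lambda)$ has spectral radius less than $1$. Since $hG(u_k)=f_k$, Lemma \ref{lem:state} gives a periodic orbit with stages $u_k$.

On a bounded open neighbourhood $O_k$ of $u_k$, the field $G$ equals the affine map $\ell_k(u)=f_k/h-\lambda(u-u_k)$. Consider any method with the same $r$ and $s$, and any step size $h'$. Perform $M/s$ steps, using $\ell_k$ for the $k$-th evaluation. This defines an affine map of the stored vector with linear part $\mS'(-h'\lambda)^{M/s}$, where $\mS'$ belongs to the new method. The map and its stages depend continuously on the coefficients and on $h'$. For data close to the original ones, its linear part has spectral radius less than $1$, and the $k$-th stage generated by its unique fixed point lies in $O_k$. Near that fixed point, the affine map coincides with $M/s$ steps of \eqref{GL} for $G$. This gives an attracting periodic orbit with stages in $\Omega=O_1\cup\dots\cup O_M$.

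Thus one pair $(G,\Omega)$ serves a whole neighbourhood of the given data. For fixed $r$ and $s$, the data in question form a subset of a Euclidean space, so countably many of these neighbourhoods cover it. Take the corresponding pairs for all $r$ and $s$, and list them so that each occurs infinitely often.
\end{proof}

\subsection{Realization by half-spaces}

The inclusion $\bar z\in H(x,x+d)$ means that
\begin{equation}\label{cut}
\ip{\bar z-x}{d}\ge\|d\|^2 .
\end{equation}
For fixed $x$, the \emph{nonzero} solutions $d$ of \eqref{cut} form a convex set. Indeed, the inequality is convex in $d$, and nonzero solutions satisfy $\ip{\bar z-x}{d}>0$.

For $0<\rho\le\frac1{20}$ and $\tau>0$ put
\[
\eta=1-4\rho,\qquad c=(0,\eta),\qquad K=\{x\mid\|x-c\|\le\rho\},\qquad \Lambda=\operatorname{diag}(\tau,\tau^2/\eta).
\]
Then $K\subset\operatorname{int}\D$. On $K$ we have $\|x\|\ge\frac34$ and $\|\bar z-x\|\le5\rho$.

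\begin{lemma}\label{lem:real}
Let $G$ be a model field and $\Phi(x)=\Lambda G(\Lambda^{-1}(x-c))$. If $\rho$ is small enough, then for all sufficiently small $\tau$ there is a smooth, nowhere vanishing field $d$ on $K$ that satisfies \eqref{cut} and
\[
Q(0,x,x+d(x))=x+\Phi(x),\qquad \|d(x)\|\le\delta'\rho,\qquad \|Dd(x)\|\le3\delta' .
\]
\end{lemma}

\begin{proof}
Write $x=(x_1,x_2)$, and evaluate $G$ at $(\alpha,\beta)=\Lambda^{-1}(x-c)$. Then
\[
\ip{\Phi(x)}{x}=\tau^2\bigl(\alpha G_1+x_2G_2/\eta\bigr).
\]
On $K$ we have $|x_2/\eta-1|\le2\rho$. By \eqref{model}, once $\rho$ is small this expression is positive on $K$ for every $\tau$. Fix such a $\rho$. The estimates below are uniform on $K$ as $\tau\to0$.

Put $x^+=x+\Phi(x)$. Since $\Phi=O(\tau)$, we have $x^+\in\D$ and $\|x^+\|\ge\frac12$ for small $\tau$. Define
\[
\sigma=\ip{\Phi(x)}{x^+}=\tau^2\bigl(\alpha G_1+G_1^2+x_2G_2/\eta+\tau^2G_2^2/\eta^2\bigr)>0,
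\qquad d=\frac{\sigma\,x^+}{\|x^+\|^2}.
\]
The vector $d$ is a positive multiple of $x^+$, and $\ip{x+d-x^+}{x^+}=0$. Hence $H(x,x+d)=H(0,x^+)$. This half-plane contains $\bar z$, because $x^+\in\D$. Its point of least norm is $x^+$, and $x^+\in H(0,x)$ because $\ip{\Phi(x)}x>0$. So $Q(0,x,x+d)=x^+$.

Finally, $\sigma=O(\tau^2)$, $\partial_{x_1}\sigma=O(\tau)$ and
\[
\partial_{x_2}\sigma=\eta\,\partial_\beta(\alpha G_1+G_1^2)+x_2\,\partial_\beta G_2+O(\tau^2).
\]
Thus $\|\nabla\sigma\|\le\delta'+O(\tau)$. Also $D\Phi=\Lambda(DG)\Lambda^{-1}=O(1/\tau)$. It follows that $d=O(\tau^2)$ and $\|Dd\|\le2\delta'+O(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
\emph{Step 1: the operator.} Apply Lemma \ref{lem:real} to each field $G^{(j)}$ of Lemma \ref{lem:model}, with radii satisfying $\rho_{j+1}\le\rho_j/2$. Denote the resulting objects by $c_j,K_j,\Lambda_j,\Phi_j,d_j$. Choose $\tau_j$ so small that $c_j+\Lambda_j\Omega_j$ lies in the open disc $K_j'$ with centre $c_j$ and radius $\rho_j/2$. The second coordinate on $K_j$ ranges over $[1-5\rho_j,1-3\rho_j]$. So the discs $K_j$ are disjoint, and they accumulate only at $\bar z$.

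Take smooth functions $\omega_j:\R^2\to[0,1]$, supported in $\operatorname{int}K_j$ and equal to $1$ on $K_j'$, with $\|\nabla\omega_j\|\le3/\rho_j$. Define
\[
\T x=x+d(x),\qquad d(x)=\sum_j\omega_j(x)d_j(x)+\Bigl(1-\sum_j\omega_j(x)\Bigr)\delta'(\bar z-x).
\]
We have $d(\bar z)=0$. For $x\ne\bar z$, the vector $d(x)$ is a convex combination of nonzero solutions of \eqref{cut}. Hence $\Fix\T=\{\bar z\}$, the operator $\T$ is firmly quasinonexpansive, and $\|d(x)\|\le\|\bar z-x\|$.

The field $d$ is smooth off $\bar z$ and continuous at $\bar z$. Away from $\bar z$ and the discs, $\|Dd\|=\delta'$. On $K_j$,
\[
\|Dd\|\le3\delta'+\frac3{\rho_j}\,(\delta'\rho_j+5\delta'\rho_j)=\delta .
\]
So $d$ is $\delta$-Lipschitz. In finite dimensions continuity implies demiclosedness, and $\T$ is admissible.

\emph{Step 2: periodic orbits.} On $K_j'$ we have $F=\Phi_j$. The change of variables $u\mapsto c_j+\Lambda_ju$ takes orbits for $G^{(j)}$ to orbits for $\Phi_j$. Hence the orbits of Lemma \ref{lem:model} become attracting periodic orbits for $F$ with stages in $K_j'$. This happens for infinitely many $j$, and $K_j\subset W$ for large $j$. Part (2) follows.

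\emph{Step 3: trajectories.} By \eqref{basic}, the norm is nondecreasing along solutions in $\D$. Existence and uniqueness therefore follow from Lemma \ref{lem:lip} and the result recalled in Section \ref{sec:form}, with $r_0=\|x(0)\|$. Let $r_\infty=\lim\|x(t)\|\in(0,1]$. If $r_\infty=1$, then $x(t)\to\bar z$ by \eqref{D}.

Suppose that $r_\infty<1$. By the Arzel\`a--Ascoli theorem, a subsequence of the shifts $x(n+\cdot)$ converges locally uniformly on $[0,+\infty)$ to a solution of \eqref{S}. This solution lies in the compact arc $\{x\in\D\mid\|x\|=r_\infty\}$ of the open upper half-plane. On the arc $\|F\|$ is bounded away from zero. So the solution moves along the arc forever, in one direction and with speed bounded below. This is impossible, and part (1) follows.
\end{proof}

\begin{remark}
The same operator defeats some methods that do not satisfy \eqref{O}. For a Runge--Kutta method, $N$ is block diagonal, and order two gives $\one^\top N\one=0$ on each block. So \eqref{N} forces $N\one=0$. With two stages, order two means $b_2a_{21}=\frac12$, which makes the kernel irreducible, and the second entry of $N\one$ is $b_2(1-a_{21})$. By Proposition \ref{prop:cycle}, every two-stage Runge--Kutta method of order two other than Heun's has a cycle. This includes the explicit midpoint method.
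\end{remark}

\section{Behaviour of second-order schemes at \texorpdfstring{$+\infty$}{infinity}}\label{sec:infty}

This section contains the proofs of Theorems \ref{thm:conv} and \ref{thm:rate}. We start with the usual weak-to-strong argument (cf.\ \cite{BC01} and \cite[Theorem 3.6]{BDR}).

\begin{lemma}\label{lem:ws}
If $\T$ is admissible, $x_n\in\D$ and $F(x_n)\to0$, then $x_n\to\bar z$ strongly.
\end{lemma}

\begin{proof}
By \eqref{basic} and demiclosedness, every weak cluster point of the bounded sequence $(x_n)$ lies in $\D\cap Z=\{\bar z\}$. So $x_n\rightharpoonup\bar z$, and \eqref{D} gives $\|x_n-\bar z\|^2\le\ip{\bar z-x_n}{\bar z}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
(1) Since $x_{n+1}=\frac12x_n+\frac12(Y_n+hF(Y_n))$, both $Y_n$ and $x_{n+1}$ lie in $\D$ by \eqref{basic} and induction. Fix $n$ and put
\[
f_1=hF(x_n),\quad f_2=hF(Y_n),\quad g_1=\ip{f_1}{x_n}\ge0,\quad g_2=\ip{f_2}{Y_n}\ge0 .
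\]
Expanding the square gives
\[
\Delta_n:=\|x_{n+1}\|^2-\|x_n\|^2=g_1+g_2+\tfrac14\|f_1-f_2\|^2 .
\]
Hence $\Delta_n\ge0$ and $\sum_n\Delta_n\le R^2$. Since $Y_n=x_n+f_1$,
\[
\|f_1\|^2=g_2-g_1+\ip{f_1-f_2}{Y_n}\le\Delta_n+2R\sqrt{\Delta_n}\le3R\sqrt{\Delta_n}.
\]
So $\sum_nh^4\|F(x_n)\|^4\le9R^4$. The assertions follow from \eqref{basic} and Lemma \ref{lem:ws}.

(2) The point $x_{n+1}$ is a convex combination of $x_{n-1}$, $x_{n-2}$ and $x_n+h'F(x_n)$, where $h'=\frac{2(1-\theta)h}{3\theta}\le1$. So the sequence stays in $\D$. Rewrite the scheme as
\begin{equation}\label{three2}
2(1-\theta)hF(x_n)=x_{n+1}-x_{n-1}-\theta(3x_n-4x_{n-1}+x_{n-2}).
\end{equation}
We use the G-stability identity of the two-step backward differentiation formula \cite[Section V.6]{HW}:
\[
2\ip{3x-4y+z}{x}=\|x\|^2+\|2x-y\|^2-\|y\|^2-\|2y-z\|^2+\|x-2y+z\|^2 .
\]
It shows that the bounded sequence
\[
\mathcal E_n=\ip{x_{n+1}}{x_n}-\tfrac\theta2\bigl(\|x_n\|^2+\|2x_n-x_{n-1}\|^2\bigr)
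\]
satisfies
\[
\mathcal E_n-\mathcal E_{n-1}=2(1-\theta)h\ip{F(x_n)}{x_n}+\tfrac\theta2\|x_n-2x_{n-1}+x_{n-2}\|^2 .
\]
Both terms are nonnegative, so the second differences of $(x_n)$ tend to zero. For fixed $m$ it follows that $x_{n+m}-x_n-m(x_{n+1}-x_n)\to0$. Since $\D$ has diameter $R$, we get $\limsup\|x_{n+1}-x_n\|\le R/m$ for every $m$. Thus $x_{n+1}-x_n\to0$. Then $F(x_n)\to0$ by \eqref{three2}, and Lemma \ref{lem:ws} applies.

With the stored vector $(x_n,x_{n-1},x_{n-2})$, the matrix $\mV$ of the scheme is stochastic and primitive, which gives \ref{M2}. Condition \ref{M3} holds with $q=\one$ and $\pi^\top=(1,1-3\theta,\theta)/(2-2\theta)$. Writing $\zeta(\xi)=e^\lambda$, we obtain
\[
\xi=\frac{e^\lambda-3\theta-(1-4\theta)e^{-\lambda}-\theta e^{-2\lambda}}{2(1-\theta)}
=\lambda+\frac{1+2\theta}{6(1-\theta)}\lambda^3+O(\lambda^4).
\]
Inverting this series gives the order and the error constant.
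\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Step 1: the operators.} Identify $\R^3$ with $\mathbb C\times\R$. Let $\Gamma=\{(w,\frac12)\mid|w|=\frac14\}$, and let $\Gamma_\rho$ be the set of points within distance $\rho$ of $\Gamma$. For $x=(w,t)\in\Gamma_{1/8}$ put
\[
v=v(x)=(8\mathrm i\varepsilon w,0),\qquad d_1=\tfrac12\bigl(v+\|v\|\,x/\|x\|\bigr).
\]
The vector $v$ is orthogonal to $x$ and to $\bar z$. On $\Gamma_{1/8}$ we have
\[
0<\|v\|\le\tfrac3{32},\qquad \tfrac38\le\|x\|\le1,\qquad \ip{\bar z-x}{x}=\tfrac14-\|x-\tfrac12\bar z\|^2\ge\tfrac7{64}.
\]
Therefore $\ip{\bar z-x}{d_1}\ge\frac7{128}\|v\|\ge\frac12\|v\|^2=\|d_1\|^2>0$, which is \eqref{cut}.

The point $x+v$ lies on the boundaries of both $H(0,x)$ and $H(x,x+d_1)$. Moreover,
\[
x+v=(1-\|v\|/\|x\|)\,x+2d_1
\]
is a nonnegative combination of their inner normals. Hence $Q(0,x,x+d_1)=x+v$.

Let $\omega:\R^3\to[0,1]$ be smooth, supported in the interior of $\Gamma_{1/8}$ and equal to $1$ on $\Gamma_{1/16}$. Put
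\[
\T_\varepsilon x=x+\omega(x)d_1(x)+(1-\omega(x))(\bar z-x).
\]
As in Section \ref{sec:operator}, this operator is admissible and its only fixed point is $\bar z$. For $x\in\Gamma_{1/16}\subset\D$ we have $|w|\ge\frac3{16}$, so
\begin{equation}\label{rot}
F(x)=(8\mathrm i\varepsilon w,0),\qquad \|x-\T_\varepsilon x\|=8\varepsilon|w|/\sqrt2>\varepsilon .
\end{equation}

\emph{Step 2: the orbits.} Run the method from $y^{[0]}$ with the linear field in \eqref{rot}, extended to all of $\R^3$. It suffices to show that the stages lie in $\Gamma_{1/16}$ for $n\le c(h\varepsilon)^{-2\nu}$, since they then coincide with the stages for $F$. All constants below depend only on the method.

Let $\xi=8\mathrm ih\varepsilon$, so that $|\xi|\le8c$. The number $\xi$ is imaginary, and for $\nu=2$ so is $E\xi^3$. Hence
\[
\log|\zeta(\xi)|=O\bigl((h\varepsilon)^{2\nu}\bigr).
\]
In the stated range of $n$ this gives $|\zeta(\xi)|^n=1+O(c)$. Splitting off the eigenvalue $\zeta(\xi)$ by its spectral projection, we also get $\|\mS(\xi)^n\|=O(1)$ in that range.

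The complex component of $y^{[0]}$ is $\frac14q(\xi)+O(c)$. So the complex component of $Y^{[n]}$ is
\[
(I-\xi\mA)^{-1}\mU\,\mS(\xi)^n\bigl(\tfrac14q(\xi)+O(c)\bigr)=\tfrac14\zeta(\xi)^n\one+O(c).
\]
Its real component is $\mU\mV^n(\frac12q+O(c))=\frac12\one+O(c)$. All these stages are thus within $O(c)$ of $\Gamma$, and it remains to take $c$ small.
\end{proof}

\begin{remark}
By \eqref{rot}, the circle $\Gamma$ is a periodic trajectory of \eqref{S}. For this operator the Euler and Heun schemes with $h\le1$ converge to $\bar z$ from $x_*$, although the trajectory that they approximate does not.
\end{remark}

\section{Primal-dual splitting}\label{sec:PD}

We return to \eqref{P}, assuming that the set \eqref{KT} is nonempty. Fix $\gamma,\mu>0$. For $x=(p,v^*)$ put
\[
a=J_{\gamma A}(p-\gamma L^*v^*),\qquad b=J_{\mu B}(Lp+\mu v^*),\qquad \hat x=\bigl(a,\ v^*+(Lp-b)/\mu\bigr),
\]
where $J$ denotes the resolvent. Let $\mathcal L(p,v^*)=(p/\gamma-L^*v^*,\ \mu v^*+Lp)$. The operator of \cite{ACS} and \cite[Section 7, Ex 4]{BDR} can be written as
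\begin{equation}\label{PD}
\T x=P_{H_x}(x),\qquad H_x=\{u\mid\ip{u-\hat x}{\mathcal L(x-\hat x)}\le0\}.
\end{equation}

\begin{corollary}
Let $\T$ be given by \eqref{PD}. With the parameters allowed in Theorem \ref{thm:conv} and all starting values equal to $\bar w$, the schemes \eqref{heun} and \eqref{three} converge strongly to the primal-dual solution $P_Z(\bar w)$.
\end{corollary}

\begin{proof}
We check admissibility, essentially as in \cite{ACS}. The operator
\[
\mathcal M(p,v^*)=(Ap+L^*v^*)\times(B^{-1}v^*-Lp)
\]
is maximally monotone and its zero set is $Z$ \cite{BrC}. The definitions of $a$ and $b$ give $\mathcal L(x-\hat x)\in\mathcal M\hat x$. By monotonicity, $Z\subset H_x$ for all $x$.

If $x=\hat x$, then $x\in Z$. Otherwise, the inequality $\ip{\mathcal Lu}{u}\ge\min\{1/\gamma,\mu\}\|u\|^2$ shows that $x\notin H_x$, that $H_x=H(x,\T x)$, and that
\[
\|x-\T x\|\ge\min\{1/\gamma,\mu\}\,\|\mathcal L\|^{-1}\|x-\hat x\| .
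\]
Hence $\Fix\T=Z$ and $\T$ is firmly quasinonexpansive. If $x_n\rightharpoonup x$ and $x_n-\T x_n\to0$, then $\hat x_n\rightharpoonup x$ and $\mathcal L(x_n-\hat x_n)\to0$. Maximal monotonicity gives $0\in\mathcal Mx$. So $\T$ is admissible and Theorem \ref{thm:conv} applies.
\end{proof}

\begin{remark}
The operators in Theorems \ref{thm:barrier} and \ref{thm:rate} are not claimed to have the form \eqref{PD}. We leave open whether some method of order three converges for all operators of that form, or for all firmly nonexpansive operators. Theorem \ref{thm:barrier} shows that such a result cannot follow from admissibility, a Lipschitz bound on $Id-\T$ and convergence of the trajectories of \eqref{S}, however small the step size.
\end{remark}

\section{Appendix: auxiliary lemmas}

\begin{lemma}\label{lem:sep}
For an irreducible kernel and every sufficiently large multiple $M$ of $s$, the balanced $M$-periodic real sequences whose responses have pairwise different values $\alpha_1,\dots,\alpha_M$ are dense among all balanced $M$-periodic real sequences.
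\end{lemma}

\begin{proof}
Each difference $\alpha_k-\alpha_{k'}$ is a linear functional of the balanced sequence $\varphi$. It suffices to show that this functional is nonzero when $k\not\equiv k'\pmod M$. By periodicity and symmetry, assume that $0<k-k'\le M/2$. Put $c_l=a_{kl}-a_{k'l}$. Then $c_l=0$ for $l\ge k$, and $|c_l|\le2C\varrho^{k'-l}$ for $l<k'$.

There are $c_*>0$ and $m_0\ge0$, depending only on the kernel, such that $|c_{l_1}|\ge c_*$ for some $l_1\in[k'-m_0,k)$. Indeed, if $k-k'$ is large, take $l_1\in[k',k'+s)$ with $b_{l_1}\ge1/s$. Then $c_{l_1}=a_{kl_1}\ge1/(2s)$. Up to shifts by multiples of $s$, only finitely many pairs $(k,k')$ remain, and irreducibility covers them.

Choose $l_2\in[k,k+s)$ with $b_{l_2}\ge1/s$. For $M>2(m_0+s)$ we have $0<l_2-l_1<M$. Let $\varphi$ equal $1$ on $l_1+M\Z$, equal $-b_{l_1}/b_{l_2}$ on $l_2+M\Z$, and vanish elsewhere. This sequence is balanced. Every point $l\ne l_1$ of its support satisfies $l\ge k$ or $l<k'+s-M/2$. Hence
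\[
\alpha_k-\alpha_{k'}=\sum_lc_l\varphi_l=c_{l_1}+O(\varrho^{M/2})
\]
uniformly in $k$ and $k'$. This is nonzero for large $M$.
\end{proof}

\begin{lemma}\label{lem:state}
Let $f$ be a balanced $M$-periodic sequence for the kernel of a method, and let $u$ be a response to $f$. Then \eqref{lin} has a solution with $Y=u$ in which $(y^{[n]})$ has period $M/s$.
\end{lemma}

\begin{proof}
We may treat each coordinate separately. Let $m=M/s$. The sequence $(y^{[n]})$ is $m$-periodic if
\[
(I-\mV^m)y^{[0]}=\sum_{n=0}^{m-1}\mV^{m-1-n}\mB f^{[n]}.
\]
The right-hand side is annihilated by $\pi^\top$, because $f$ is balanced. By \ref{M2}, the range of $I-\mV^m$ is the null space of $\pi^\top$, so a solution exists. Extend it periodically to $n\in\Z$. Subtracting two instances of \eqref{volterra} and letting $n_0\to-\infty$ shows that its stages form a response to $f$. They therefore differ from $u$ by a constant, which we remove by adding a multiple of $q$ to $y^{[0]}$.
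\end{proof}

\begin{lemma}\label{lem:lip}
If $\T$ is admissible and locally Lipschitz, then $F$ is locally Lipschitz on $\D\setminus\{0,\bar z\}$ and continuous at $\bar z$.
\end{lemma}

\begin{proof}
We use a rearrangement of Haugazeau's formula for $Q$ \cite{Hau}. For $x\in\D\setminus\{0,\bar z\}$ put
\[
d=\T x-x\ne0,\qquad x^\perp=x-\frac{\ip xd}{\|d\|^2}\,d,\qquad m=\max\{\|x^\perp\|^2,\ip xd\}.
\]
If $m=0$, then $x=-td$ with $t>0$, and \eqref{cut} gives $\ip{\bar z-x}{x}<0$. This contradicts $x\in\D$, so $m>0$.

Let $\kappa=\ip xd/m\le1$ and $x^+=x+d-\kappa x^\perp$. The point $x^+$ lies on the boundary of $H(x,\T x)$. The number $\ip{x^+-x}{x}=\kappa(m-\|x^\perp\|^2)$ is nonnegative, and it vanishes unless $\kappa=1$. Moreover,
\[
x^+=(1-\kappa)\,x+\Bigl(1+\frac{\kappa\ip xd}{\|d\|^2}\Bigr)d
\]
has nonnegative coefficients. These are the optimality conditions for $x^+=Q(0,x,\T x)$. So $F(x)=d-\kappa x^\perp$, which is locally Lipschitz in $x$.

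Finally, \eqref{basic} gives $\|F(x)\|^2\le\|x+F(x)\|^2-\|x\|^2\le R^2-\|x\|^2$ on $\D$. This proves continuity at $\bar z$.
\end{proof}

\end{document}
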